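# Discriminant-based PAC Learning of Intervals and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In PAC learning via discriminant functions, an algorithm is run independently on each label class, each run returns a real-valued score function, and a point receives the label with the higher score. Goldberg showed that unions of intervals on the real line can be learned in this way. We determine all the linear orders to which his result extends, for countably supported distributions and with no limit on computation.

If an order has the weak Freese–Nation property, then unions of $k$ intervals are learnable from $O((k+\log\delta^{-1})/\epsilon)$ examples per class. If it does not, then no finite sample size suffices to learn one interval with $\epsilon=\delta=1/200$, even for a randomized learner. This separates the framework from ordinary PAC learning at VC dimension 2, on an uncountable domain. We also show that the continuum hypothesis is equivalent to each of two statements: that intervals are learnable on every linear order of size continuum, and that half-planes are learnable over every ordered field of that size.

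**Keywords:** Computational learning theory, Discriminant functions, Linear orders, Independence results

# 1 Introduction

We find the exact extent of one of the positive results on learning each label class separately. After describing the problem we give an algorithm, then a matching impossibility theorem, and then some applications of the two.

## 1.1 Background and Motivation

Goldberg [6] asked what is lost when the positive and negative examples have to be processed in isolation from each other. Two of his algorithms show that learning remains possible for simple geometric classes. For unions of intervals in $\mathbb R$, he scores a point by its distance from the sample [6, Theorem 3]. For half-planes in $\mathbb R^2$, he scores it by the area of a region that contains it [6, Theorem 5].

Distance and area play no part in the definitions of these classes. Intervals make sense in any linear order, and an ordinary PAC learner handles all orders alike, since it only needs to sort its data. One might therefore expect the metric to be a convenience that a better algorithm could do without.

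We show that some shared measure of size is necessary. The two runs must produce comparable numbers without communicating. They can do so exactly when each point can be given a countable set of landmarks, in such a way that any two points have a common landmark between them.

## 1.2 Formal Definition of the Learning Framework

A *learner with sample size $m$* on a domain $X$ maps a sample in $X^m$ and a random seed to a function $f:X\to\mathbb R$. For a fixed sample and point $x$, the value $f(x)$ is measurable in the seed. We impose no computational requirement. As in [1], all distributions have countable support, so every subset of $X$ has a probability.

**Definition 1** (after [6]) *Given a target $t:X\to\{0,1\}$ and a distribution $D$ under which both labels have positive probability, let $D_\ell$ be $D$ conditioned on label $\ell$. Run the learner independently on $D_0$ and $D_1$ to obtain $f_0$ and $f_1$. A point $x$ with label $\ell$ is correctly classified if $f_\ell(x)>f_{1-\ell}(x)$.*

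*The learner $(\epsilon,\delta)$-learns a class $\mathcal C$ if, for every $t\in\mathcal C$ and every such $D$, with probability at least $1-\delta$ the correctly classified points have $D$-mass at least $1-\epsilon$. We call $\mathcal C$ learnable via discriminant functions if such a learner exists for all $\epsilon,\delta>0$.*

An *interval* of a linear order $L$ is a convex subset. Let $\mathcal I_k(L)$ be the class of unions of at most $k$ intervals. For infinite $L$ it has VC dimension $2k$, so it is PAC learnable in the ordinary sense [3].

**Definition 2** ([5, 7]) *$L$ has the weak Freese–Nation property (WFN) if there are countable sets $W(x)\subseteq L$, for $x\in L$, such that*
$$W(x)\cap W(y)\cap[x,y]\ne\emptyset\qquad\text{whenever }x\le y.$$

For example, on $\mathbb R$ we may take $W(x)=\mathbb Q\cup\{x\}$.

**Notation.** We write $A<B$ if every point of $A$ is below every point of $B$. "Countable" includes finite. The ordinals $\omega_1$, $\omega_2$ and $\mathfrak c$ are the least ones of cardinality $\aleph_1$, $\aleph_2$ and $|\mathbb R|$. The continuum hypothesis (CH) says that $\mathfrak c=\omega_1$. We work in ZFC; see [8] for background.

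## 1.3 Related Work

The main question left open in [6] is how Definition 1 relates to ordinary PAC learning. The closest negative result is due to Long, Servedio and Simon [9], who construct a problem that can be solved discriminatively but not by fitting a probability model to each class. Our lower bound allows arbitrary real-valued scores. It also applies to a standard concept class, and is matched by an algorithm.

Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [1] discovered that learnability can be independent of ZFC. Their problem, estimating the maximum over finite sets of reals, is learnable if and only if $\mathfrak c<\aleph_\omega$. Recently Ben-David, Mansouri and Mehrotra [2] proved independence for deterministic, proper, positive-only learning of a class of VC dimension 2. Both problems require the output to belong to a prescribed class. Here the hypothesis need not belong to the concept class, the learner may be randomized, and the independence follows from a characterization proved in ZFC. CH also appears in an example in [3] where a consistent rule fails for reasons of measurability. That difficulty does not arise with countable supports.

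The WFN was studied for Boolean algebras by Heindorf and Shapiro [7] and for partial orders by Fuchino, Koppelberg and Shelah [5]. We claim no novelty for the facts about which orders have it (Proposition 2). Our algorithms use Goldberg's idea of giving higher scores to points in smaller regions, but with a measure that depends on the point being scored.

## 1.4 Summary of Results

In Sections 2 and 3 we prove that the following are equivalent for every linear order $L$, in the framework of Section 1.2.

1. Some learner $(1/200,1/200)$-learns $\mathcal I_1(L)$ for finitely supported distributions.
2. For all $k,\epsilon,\delta$, the class $\mathcal I_k(L)$ can be $(\epsilon,\delta)$-learned with sample size $O((k+\log\delta^{-1})/\epsilon)$.
3. $L$ has the WFN.

For infinite $L$, ordinary PAC learning already needs a sample of the order given in item 2 [3, 4]. So on every order, separating the label classes either costs a constant factor or makes learning impossible.

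In Section 4 we apply the characterization. Intervals are learnable on all orders of cardinality at most $\aleph_1$. They are not learnable on $\omega_2$, or on $\{0,1\}^{\omega_1}$ ordered lexicographically. We then treat half-planes and prove the equivalences with CH.

# 2 Learning Intervals with the Weak Freese–Nation Property

Fix sets $W(x)$ as in Definition 2, and note that $x\in W(x)$. Let $\mu_x$ be a probability measure on $W(x)$ that gives positive mass to each of its points.

> 1. *Draw a sample $S$ of size $m$.*
> 2. *For $x\in S$, let $f(x)=1$.*
> 3. *For $x\notin S$, let $f(x)=-\mu_x(G)$, where $G$ is the largest interval that contains $x$ and misses $S$.*

Figure 1: Scoring a point by the landmarks in its gap

**Theorem 1** *If $L$ has the WFN, then the learner of Figure 1 $(\epsilon,\delta)$-learns $\mathcal I_k(L)$ whenever*
$$m\ge\big(24(k+1)+4\ln(2/\delta)\big)/\epsilon.$$

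***Proof.*** Fix a label $\ell$ and let $S_\ell$ be its sample. The set $t^{-1}(\ell)$ is a union of at most $k+1$ disjoint intervals. Let $J$ be one of them.

For $x\in J$ let $H(x)$ be the smallest interval containing $W(x)\cap J$. Any two of these intervals meet, by Definition 2. Put
$$J^-=\{y\in J:\ \{y\}<H(x)\text{ for some }x\in J\},\qquad J^+=J\setminus J^-.$$
These two *parts* of $J$ are intervals, and they do not depend on the samples.

Suppose that $a<x<b$, where $a$ and $b$ are consecutive points of $S_\ell$ in the same part. If $H(x)\subseteq(a,b)$, then $a\in J^-$ and hence $b\in J^-$. Some $H(x')$ would then lie above $b$ and miss $H(x)$, which is impossible. So $W(x)$ has a point in $J\setminus(a,b)$. Since the other sample misses $J$,
$$f_\ell(x)=-\mu_x((a,b))>-\mu_x(J)\ge f_{1-\ell}(x).$$
Points of $S_\ell$ are also correctly classified. Thus every error with label $\ell$ lies in an initial or final segment of a part, and that segment misses $S_\ell$.

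Allowing empty parts, there are $q=4(k+1)$ ends to consider. Let $e_i$ be the $D_\ell$-mass of the largest segment at end $i$ that misses $S_\ell$. If $\sum e_i>\epsilon$, then $\sum\lfloor 2qe_i/\epsilon\rfloor>q$. In that case there are integers $a_i\ge0$ with $\sum a_i=q$ and $e_i\ge a_i\epsilon/(2q)$.

There are fewer than $4^q$ such vectors $(a_i)$. Fix one that can occur, and take at each end the smallest segment of mass at least $a_i\epsilon/(2q)$. This exists because the support is countable. No point is in more than two of these segments, so their union has mass at least $\epsilon/4$. The sample misses it with probability at most $e^{-\epsilon m/4}$.

The error under $D_\ell$ therefore exceeds $\epsilon$ with probability at most $4^qe^{-\epsilon m/4}\le\delta/2$. A union bound over the two labels completes the proof. □

# 3 Necessity of the Weak Freese–Nation Property

**Theorem 2** *Suppose that some learner $(1/200,1/200)$-learns $\mathcal I_1(L)$ for all finitely supported distributions. Then $L$ has the WFN.*

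The proof has three stages. In Section 3.1 we show that a point's score usually falls when the training data are spread more widely around it, and that this can be repeated without the errors accumulating. In Section 3.2 we introduce certificates that bound scores from below, and show that a countable family of them can be improved near the end of any set of uncountable cofinality. In Section 3.3 we improve these bounds repeatedly. A real number can increase only countably many times, and this yields the countable sets $W(x)$.

## 3.1 Scores on Finite Sets

Let $m$ be the learner's sample size. Put $n=4m$ and $N=(2n)^{\lceil\log_2n\rceil}$. A *block* is a subset of $L$ of size $n$. For a block $Y$ and $x\in Y$, let $s(Y,x)$ be a median of $f(x)$ when the learner is trained on the uniform distribution on $Y$.

**Lemma 1** *Let $P$ be a block, and let $Q$ be a set of $n-1$ points outside $[\min P,\max P]$. Then $s(Q\cup\{x\},x)<s(P,x)$ for all but at most $n/8$ points $x\in P$.*

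***Proof.*** Take the target $[\min P,\max P]$, with equal class priors, $D_1$ uniform on $P$ and $D_0$ uniform on $Q$. The expected fraction of $P$ that is misclassified is at most $2/200+1/200<1/64$.

Suppose that $s(Q\cup\{x\},x)\ge s(P,x)$. With probability at least $1/2$ we have $f_1(x)\le s(P,x)$. A sample from $Q\cup\{x\}$ contains $x$ with probability at most $m/n=1/4$, and conditioned on missing $x$ it is a sample from $Q$. So with probability at least $1/4$ we have $f_0(x)\ge s(Q\cup\{x\},x)$.

The runs are independent, so $x$ is misclassified with probability at least $1/8$. At most $n/8$ points can have this property. □

We will use nothing more about the learner. Note that Lemma 1 is unchanged if the order is reversed.

**Lemma 2** *Let $P_1<\dots<P_n$ be blocks, and let $P_i'\subseteq P_i$ have at least $n/4$ points. Then there is a block $Y=\{y_1,\dots,y_n\}$, with $y_i\in P_i'$, such that $s(Y,y_i)<s(P_i,y_i)$ for at least $n/2$ indices $i$.*

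***Proof.*** Choose the $y_i\in P_i'$ independently and uniformly. Condition on all choices but the $i$-th, and apply Lemma 1 to $P_i$ and $Y\setminus\{y_i\}$. The $i$-th inequality fails with probability at most $(n/8)/(n/4)=1/2$. So on average at least $n/2$ of the inequalities hold. □

**Lemma 3** *Let $P_1<\dots<P_N$ be blocks. Suppose that at least $n/2$ points of each block are marked, and that the marked points are coloured using at most $n$ colours in total. Then there is a block $Y$ of marked points, all of one colour, such that $s(Y,y)<s(P(y),y)$ for at least $n/2$ points $y\in Y$. Here $P(y)$ is the block $P_i$ that contains $y$.*

***Proof.*** Name the colours by strings of $b=\lceil\log_2n\rceil$ bits. We carry out $b$ rounds. After $j$ rounds we will have an increasing sequence of $(2n)^{b-j}$ blocks, each with at least $n/2$ *live* points. The live points will be marked, and their colours will agree in the first $j$ bits. Initially every marked point is live.

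To carry out a round, choose for each block a value of the next bit that is shared by at least $n/4$ of its live points. At least half of the blocks choose the same value. Keep exactly half of the blocks, all with that value, and divide them into consecutive groups of $n$. Apply Lemma 2 to each group, selecting from the live points that have the chosen bit. In each resulting block, declare live those points whose score has fallen.

After the last round one block remains, and all its points have the same colour. The score of each of its live points has fallen in every round. □

**Comment.** Each round builds its blocks entirely from points that survived the previous round. This is why the error allowed in Theorem 2 does not depend on $m$.

## 3.2 Certificates

A block $Y$ is *$r$-low* if $s(Y,y)<r$ for at least $n/2$ of its points. A *certificate* is a pair $(A,r)$, where $r$ is rational and $A\subseteq L$ contains no $r$-low block. For a countable family $\mathcal F$ of certificates, define
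$$\lambda_{\mathcal F}(x)=\sup\{r:(A,r)\in\mathcal F,\ x\in A\}\in[-\infty,\infty].$$

A set $I\subseteq L$ is *$\mathcal F$-small* if there is a countable family $\mathcal G$ of certificates such that $\lambda_{\mathcal G}>\lambda_{\mathcal F}$ at all but countably many points of $I$. Otherwise $I$ is *$\mathcal F$-large*. Countable sets are small. So are subsets and countable unions of small sets.

A *tail* of $Z\subseteq L$ is a set $\{y\in Z:y>z\}$ with $z\in Z$.

**Proposition 1** *Let $\mathcal F$ be a countable family of certificates. Let $Z\subseteq L$ be nonempty, and suppose that every countable subset of $Z$ has a strict upper bound in $Z$. Then some tail of $Z$ is $\mathcal F$-small.*

***Proof.*** Assume that every tail is large, and write $\lambda=\lambda_{\mathcal F}$. By hypothesis, the intersection of countably many tails contains a tail. Call $A\subseteq Z$ *$r$-rich* if $A\cap T$ contains an $r$-low block for every tail $T$.

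For $\mathbf r=(r_1,\dots,r_N)\in\mathbb Q^N$, we define the *$\mathbf r$-good* increasing sequences in $Z$ by downward induction on their length.

- A sequence $(x_1,\dots,x_N)$ is $\mathbf r$-good if there is a set $Q$ of $n-1$ points outside $[x_1,x_N]$ such that $s(Q\cup\{x_j\},x_j)>r_j$ for all $j$.
- For a sequence $u$ of length $j-1<N$, let $A_{\mathbf r}(u)$ be the set of $y\in Z$ such that $(u,y)$ is increasing and $\mathbf r$-good. Then $u$ is $\mathbf r$-good if $A_{\mathbf r}(u)$ is $r_j$-rich.

*Step 1: the empty sequence is not $\mathbf r$-good for any $\mathbf r$.*

Suppose that it is. We grow $n$ good sequences $u^1,\dots,u^n$ together, starting from the empty sequence. When they have length $j-1$, richness gives $r_j$-low blocks $P_i\subseteq A_{\mathbf r}(u^i)$ with $P_1<\dots<P_n$, lying above all points chosen earlier. Apply Lemma 2, selecting from the points whose score is below $r_j$. This gives an $r_j$-low block $C_j$. Append its $i$-th point to $u^i$, which remains good.

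At the end we have blocks $C_1<\dots<C_N$. Mark the points $y\in C_j$ with $s(C_j,y)<r_j$, and colour each according to the sequence that contains it. Lemma 3 gives a block $Y$ within a single sequence $u^i$. Let $Q$ witness that $u^i$ is good. At least half of the points $y\in Y$ satisfy
$$s(Y,y)<s(C_j,y)<r_j<s(Q\cup\{y\},y),$$
where $C_j$ is the block containing $y$. Since $Q$ lies outside $[\min Y,\max Y]$, this contradicts Lemma 1.

*Step 2: every tail $T$ contains a block $R$ such that $s(R,y)\le\lambda(y)$ for all $y\in R$.*

Put $w=n^2N+n$. We choose points $x_1<\dots<x_w$ of $T$ one at a time.

Consider the pairs $(\mathbf r,u)$ in which $u$ is an increasing sequence of points already chosen, $|u|<N$, and $u$ is not $\mathbf r$-good. There are countably many such pairs. For each of them, there is a tail within which $A_{\mathbf r}(u)$ contains no $r_{|u|+1}$-low block. Take a tail $T'\subseteq T$ that lies inside all these tails and above the points already chosen. The pairs
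$$\big(A_{\mathbf r}(u)\cap T',\ r_{|u|+1}\big)$$
form a countable family $\mathcal G$ of certificates. As $T'$ is large, it has a point $x$ with $\lambda_{\mathcal G}(x)\le\lambda(x)$. Choose $x$ as the next point. For each pair considered, this choice ensures that
$$r_{|u|+1}>\lambda(x)\quad\Longrightarrow\quad(u,x)\text{ is not }\mathbf r\text{-good}.\tag{1}$$

Now suppose that every block $R\subseteq\{x_1,\dots,x_w\}$ has a point $y$ with $s(R,y)>\lambda(y)$. By counting, there is a set $Q$ of $n-1$ points for which at least
$$\binom wn\Big/\binom w{n-1}=\frac{w-n+1}{n}>nN$$
of the chosen points $y\notin Q$ satisfy $s(Q\cup\{y\},y)>\lambda(y)$. One of the $n$ gaps of $Q$ contains $N$ of them, say $y_1<\dots<y_N$. Choose rationals with
$$\lambda(y_j)<r_j<s(Q\cup\{y_j\},y_j).$$
Then $(y_1,\dots,y_N)$ is $\mathbf r$-good. But Step 1, followed by $N$ applications of (1), shows that it is not. This proves Step 2.

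*Step 3: some member of $\mathcal F$ is not a certificate.*

By Step 2, every tail contains blocks $R_1<\dots<R_n$ whose scores are at most $\lambda$. Lemma 2 then gives a block $Y$ in that tail with $s(Y,y)<\lambda(y)$ for at least half of its points. Since countable subsets of $Z$ are bounded, we can recursively choose an increasing sequence $(Y_\alpha)_{\alpha<\omega_1}$ of such blocks.

Mark the points $y\in Y_\alpha$ with $s(Y_\alpha,y)<\lambda(y)$. Colour each with some $(A,r)\in\mathcal F$ such that $y\in A$ and $s(Y_\alpha,y)<r$. The family $\mathcal F$ has only countably many finite subsets, so $N$ of the blocks use the same set of at most $n$ colours. Applied to these blocks, Lemma 3 gives a block of a single colour $(A,r)$. That block is contained in $A$ and is $r$-low, a contradiction. □

## 3.3 Constructing the Landmarks

**Lemma 4** *Every $\mathcal F$-large set $I$ has a point $z$ such that $\{y\in I:y<z\}$ and $\{y\in I:y>z\}$ are both $\mathcal F$-large.*

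***Proof.*** Let $I^-$ be the set of $z\in I$ for which $\{y\in I:y<z\}$ is small. If $I^-$ has a countable cofinal subset, then it is a countable union of small sets. Otherwise Proposition 1 gives $z\in I^-$ such that the part of $I^-$ above $z$ is small, and the rest is small because $z\in I^-$. In both cases $I^-$ is small.

By symmetry, the set of $z\in I$ for which $\{y\in I:y>z\}$ is small is itself small. Since $I$ is large, it has a point outside these two sets. □

***Proof of Theorem 2.*** A *state* is a pair $(I,\mathcal F)$, where $I\subseteq L$ and $\mathcal F$ is a countable family of certificates. Fix in advance one move for each state, as follows.

- If $I$ is $\mathcal F$-small, the move is a *raise*. It consists of a countable set $R\subseteq I$ and a countable family $\mathcal G\supseteq\mathcal F$ such that $\lambda_{\mathcal G}>\lambda_{\mathcal F}$ on $I\setminus R$.
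- If $I$ is $\mathcal F$-large, the move is a *split* at a point $z$ given by Lemma 4. In this case we put $R=\{z\}$.

For each $x\in L$, run the procedure of Figure 2. The point $x$ always belongs to the current set $I$.

> *Start from the state $(L,\emptyset)$. At each stage $\alpha<\omega_1$:*
>
> 1. *Record the set $R$ of the move for the current state $(I,\mathcal F)$. If $x\in R$, stop.*
> 2. *If the move is a raise, go to $(I\setminus R,\mathcal G)$.*
> 3. *If it is a split at $z$, keep $\mathcal F$, and keep the points of $I$ strictly on the same side of $z$ as $x$.*
>
> *The state at a limit stage is the intersection of the earlier sets, together with the union of the earlier families.*

Figure 2: Collecting the landmarks of $x$

We claim that the procedure stops at a countable stage. Suppose not. The value $\lambda_{\mathcal F}(x)$ never decreases, and each raise carries it past a new rational. So there are only countably many raises. From some countable stage onwards, $\mathcal F$ is constant and every move is a split.

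Each of these splits discards an $\mathcal F$-large set. By symmetry we may assume that uncountably many of the discarded sets lie below $x$. Taken in order of their stages, they form an increasing sequence of length $\omega_1$. Their union $Z$ satisfies the hypothesis of Proposition 1, but every tail of $Z$ contains a large set. This contradiction proves the claim.

Let $W(x)$ be the union of the sets recorded for $x$. It is countable and contains $x$. For $x<y$, the procedures for $x$ and $y$ continue through identical states for as long as the recorded sets miss $[x,y]$. The procedure for $x$ eventually records $x$, so there is a first stage at which the recorded set meets $[x,y]$. Both procedures record that set. Hence $W(x)\cap W(y)\cap[x,y]\neq\emptyset$. □

**Comment.** For two or more intervals, it does not help to tell the learners their labels, or to resolve ties in favour of label 1. Suppose that learners $\mathcal A_0$ and $\mathcal A_1$ with these advantages $(1/400,1/400)$-learn $\mathcal I_2(L)$. Run both on the given sample and add their outputs. An interval and its complement are both in $\mathcal I_2(L)$. At a point that is classified correctly for both targets, one weak and one strict inequality add up to the strict inequality of Definition 1. So the sum $(1/200,1/200)$-learns $\mathcal I_1(L)$, and $L$ has the WFN.

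# 4 Learning on Particular Domains

## 4.1 Linear Orders

**Proposition 2** *$L$ has the WFN if $|L|\le\aleph_1$, or if $L$ has no strictly monotone sequence of length $\omega_1$. The ordinal $\omega_2$ and the lexicographic order on $\{0,1\}^{\omega_1}$ do not have the WFN.*

***Proof.*** (Compare [5, Lemma 2.1 and Proposition 4.1].) If $|L|\le\aleph_1$, take a well-order $\prec$ in which every point has countably many predecessors, and let $W(x)=\{z:z\preceq x\}$.

For the second condition take any well-order $\prec$. Let $W(x)$ consist of the points $z$ that are $\prec$-least in the closed interval between $x$ and $z$. The $\prec$-least point of $[x,y]$ then belongs to both $W(x)$ and $W(y)$. On each side of $x$, listing $W(x)$ according to $\prec$ gives a monotone sequence. So $W(x)$ is countable.

Suppose that $W$ witnesses the WFN for $\omega_2$. If $x$ has cofinality $\omega_1$, then $W(x)\cap[0,x)$ has an upper bound below $x$. By Fodor's lemma (a regressive function on a stationary set is constant on a stationary subset [8]), one bound $\gamma$ serves for unboundedly many $x$. Take such an $x$ above all of $W(\gamma+1)$. Definition 2 fails for $\gamma+1$ and $x$.

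Finally, suppose that $W$ witnesses the WFN for $\{0,1\}^{\omega_1}$. We build a point $x$ in $\omega_1$ stages. At stage $\alpha$, let $a_\alpha$ be the prefix built so far, followed by zeros. Append $\omega$ more bits to the prefix, beginning with 1, so that no member of the countable set $W(a_\alpha)$ extends the result. At the end, each $[a_\alpha,x]$ contains a point of $W(a_\alpha)\cap W(x)$. That point first differs from $x$ at a bit added in stage $\alpha$. So $W(x)$ is uncountable, a contradiction. □

A learner for intervals on $L$ also works on each suborder of $L$. Theorems 1 and 2 therefore give the following.

**Corollary 1** *Unions of $k$ intervals are learnable via discriminant functions on every order of cardinality at most $\aleph_1$. Single intervals are not learnable on any order that contains a copy of $\omega_2$ or of lexicographic $\{0,1\}^{\omega_1}$. In particular, they are learnable on an ordinal $\alpha$ if and only if $\alpha<\omega_2$.*

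Thus $\mathcal I_1(\omega_2)$ is unlearnable, although its restriction to any $\aleph_1$ points is learnable at the ordinary PAC rate.

## 4.2 Linear Separators in the Plane

A half-plane over an ordered field $K$ is a subset of $K^2$ defined by one strict or weak linear inequality.

**Theorem 3** *If half-planes over $K$ are learnable via discriminant functions, then $K$ has the WFN. If $|K|\le\aleph_1$, then they are learnable with sample size polynomial in $\epsilon^{-1}$ and $\log\delta^{-1}$.*

***Proof.*** We have $u\in[a,b]$ exactly when $(u,u^2)$ lies in the half-plane $v\le(a+b)u-ab$. So a learner for half-planes learns intervals under finitely supported distributions, and Theorem 2 gives the first statement.

For the second we adapt the construction of [6, Theorem 5]. Well-order $K^2$ so that each point has countably many predecessors. Let $\mu_x$ be a probability measure that gives positive mass to $x$ and to each of its predecessors.

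Let $C$ be the convex hull of the sample. Sort the distinct first coordinates of its vertices, and keep the first, the last and every $\lceil\sqrt m\rceil$-th one. Consecutive kept values bound $O(\sqrt m)$ open vertical slabs. In a given slab, let $g$ describe the upper boundary of $C$. Let $g^*$ be the minimum of the two affine functions that extend the first and last pieces of $g$ in the slab. The *upper region* of the slab is given by $g(u)<v\le g^*(u)$, and the *lower region* is defined symmetrically. Put
$$f(x)=\begin{cases}1&\text{if }x\in C,\\-\mu_x(E)&\text{if }x\text{ lies in the region }E,\\-2&\text{otherwise.}\end{cases}$$

Say that a half-plane *cuts* a region if the region, together with the adjoining boundary of $C$ in its slab, meets both the half-plane and its complement. We claim that a half-plane cuts at most six regions. This is clear if its boundary is vertical, so let the boundary be $v=l(u)$. If the concave function $g-l$ is monotone on a slab, then $g-l$ and $g^*-l$ both stay between the values of $g-l$ at the ends of the slab. Monotonicity fails in at most one slab, and in at most two slabs the graph of $g$ has just one end in the half-plane. So at most three upper regions are cut. The same holds for lower regions.

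Let $H$ be the half-plane with label $\ell$. The other run's hull misses $H$, so at most six of its regions $E'$ meet $H$. Within $H$, each such $E'$ agrees with an intersection of five half-planes, obtained by replacing its hull boundary with the chord across its slab.

Set aside each region of run $\ell$ that is cut by $H$ or by one of these at most 30 half-planes. Also set aside each region that contains the first point, in the well-order, of one of these regions $E'$. Only $O(1)$ regions are set aside.

A remaining region $E$ lies in $H$. If it misses all the other run's regions, then $f_{1-\ell}=-2<f_\ell$ on $E$. Otherwise it is contained in some $E'$ and omits the first point of $E'$. Then $\mu_x(E)<\mu_x(E')$ for all $x\in E$. In both cases $E$ is correctly classified, as is the hull of run $\ell$.

So the errors with label $\ell$ lie in the regions set aside, or in the set where $f_\ell=-2$. The union of these sets misses the sample. It is a union of $O(\sqrt m)$ intersections of at most five half-planes, and such unions form a class of VC dimension $d=O(\sqrt m\log m)$ [3]. By the $\epsilon$-net theorem [3], with probability at least $1-\delta/2$ every member of this class that misses the sample has mass $O((d\log m+\log\delta^{-1})/m)$. Applying this to both labels proves the theorem. □

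## 4.3 Domains of Size Continuum

By a *hyperreal field* we mean an ultrapower of $\mathbb R$ by a non-principal ultrafilter on a countable set. It is an ordered field of cardinality $\mathfrak c$.

**Theorem 4** *With learnability as in Definition 1, the following are equivalent.*

1. *CH holds.*
2. *$\mathcal I_k(L)$ is learnable for every $k$ and every linear order $L$ of cardinality $\mathfrak c$.*
3. *Single intervals are learnable on the ordinal $\mathfrak c$.*
4. *Single intervals are learnable on every hyperreal field.*
5. *Half-planes are learnable over every ordered field of cardinality $\mathfrak c$.*

*Hence, if ZFC is consistent, each of these statements is independent of ZFC.*

***Proof.*** CH implies the other statements by Corollary 1 and Theorem 3.

If CH fails, then $\omega_2\le\mathfrak c$, so statements 2 and 3 fail by Corollary 1. To refute 4 and 5 we embed $\omega_2$ in a hyperreal field. Choose distinct sequences $b_\alpha\in\{0,1\}^{\mathbb N}$ for $\alpha<\omega_2$. As the index set take all pairs $(j,g)$ with $j\in\mathbb N$ and $g:\{0,1\}^j\to\mathbb N$. Let $e_\alpha(j,g)$ be the value of $g$ on the first $j$ bits of $b_\alpha$.

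Finitely many of the $b_\alpha$ have distinct prefixes of length $j$ for all large $j$. So any finitely many of the sets $\{i:e_\alpha(i)<e_\beta(i)\}$, for $\alpha<\beta$, have infinite intersection. Some non-principal ultrafilter contains all of these sets, and the $e_\alpha$ increase strictly in the corresponding ultrapower $K$.

By Corollary 1, intervals are not learnable on $K$. By Theorem 1, $K$ lacks the WFN. By Theorem 3, half-planes over $K$ are not learnable. The final assertion follows from the independence of CH, due to Gödel and Cohen [8]. □

# 5 Conclusion and Open Problems

The nearest-neighbour rule of [6] relies on structure that cannot be dispensed with. Any learner for intervals, however large its sample, gives rise to a system of countable landmark sets. Any such system in turn gives a learner with the ordinary PAC sample size.

The separation concerns sample size on uncountable domains, and it says nothing about polynomial-time learning over the boolean cube. It also depends on the requirement in [6] that scores be real numbers. If scores could lie in an arbitrary linear order, one could learn intervals on every $L$ by ranking the gaps in a linear extension of reverse inclusion.

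Two questions remain. Lemma 1 uses the independence of the two runs, and we do not know whether Theorem 2 holds when they share a random seed. Also, Theorem 3 gives a necessary condition and a sufficient condition on an ordered field. Is the WFN alone enough for learning half-planes?
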